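# Certifying Rare Failures without a Parametric Model: The Number of Observations Needed for Inputs with Fading Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

A reliability study must decide, from $n$ observations of the input of a code, whether its failure probability $p_{\mathrm f}$ is below an acceptable risk $\alpha$. Without assumptions, $n$ must be of order $1/\alpha$, and the usual remedy is a parametric input model. This work replaces that model by a known bound on the memory of the input. The input is a possibly nonstationary sequence over a finite alphabet $\mathbb A$, with conditional probabilities at least $b\in(0,1/|\mathbb A|)$. Given $\ell$ consecutive values, the log cross-ratios between past and future are at most $\psi(\ell)$, with $\psi$ nonincreasing. For fixed error probabilities and unrestricted code calls, let $n^\star$ be the least sample size that separates $p_{\mathrm f}\ge\alpha$ from $p_{\mathrm f}\le\alpha/G$ for every code and every length, where $G>1$ is fixed. If $\psi\to0$, we prove that, as $\alpha\to0$,

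$$(1-o(1))(\Psi+\log L)\le\log n^\star\le(1+o(1))(\Psi+2\log L),$$

where $L=\log(1/\alpha)$ and $\Psi=\min_\ell\{\ell\log(1/b)+2L\psi(\ell)/\log G\}$. Moreover, $n^\star=\alpha^{-o(1)}$ exactly when $\psi\to0$, and $n^\star$ is polylogarithmic exactly when $\psi$ decays exponentially. For inputs in $[0,1]^d$ whose log-density has bounded first derivatives and exponentially decaying mixed derivatives, $\log n^\star\asymp(\log L)^2$. These length-free rules come from a minimax argument. For finite alphabets, we also give an explicit splitting estimator whose sample size is logarithmic in the length. In contrast, estimating the input law without reference to the code, and adding a margin of at most $\alpha/2$, requires at least of order $\alpha^{-1/2}$ observations, even for binary inputs with exponentially fading memory.

*Keywords:* Reliability Analysis, Probability of Failure, Safety Margins, Nonparametric Testing, Multilevel Splitting

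## 1. Introduction

Many simulated systems are driven by a long sequence of dependent quantities, such as a load history or the geometry of a railway track. Let $\boldsymbol X=(X_1,\dots,X_d)$ be this input, $\mu$ its unknown law, and $y$ a deterministic code with failure domain $\mathcal F=\{\boldsymbol x:y(\boldsymbol x)\le s^\star\}$. From $n$ independent copies of $\boldsymbol X$, one wants to certify that

$$p_{\mathrm f}:=\mu(\mathcal F)<\alpha .$$

If nothing is known about $\mu$, this takes of order $1/\alpha$ observations [19].

Perrin, Reygner and Chabridon [15] formulate this decision as a statistical test. For small samples, they assume a parametric model for the output tail or for the input. In the second case, they fit the input law, simulate from it, and add a safety margin to the simulated failure frequency. They close by asking whether useful nonparametric criteria exist, and they suggest a coupling with multilevel splitting. Two lines of work bear on these questions:

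- The first exploits exact structure. Independence underlies confidence limits from component tests [4], product-form estimators [11], and recent uniform bounds with additive error [8]. For Markov chains, exchanging pieces of paths at a common state preserves the likelihood [7]. Other certificates take the input law as known [16].
- The second joins observed pieces of dependent sequences whose ends are similar, as in the matched-block bootstrap [5] and in analogue chains used to guide splitting [13]. Short windows are also known to suffice for prediction on average [17]. These works do not give relative-error guarantees for an arbitrary rare event.

This work determines how many observations are needed when the input is only known to forget its remote past at a given rate, with conditional probabilities bounded below. No parametric form, stationarity or Markov property is assumed, and the failure domain is arbitrary. We count observations, not code calls.

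The difficulty is that a short-memory approximation makes a small error at every position. These errors accumulate, so the approximate law can be almost singular to $\mu$ when $d$ is large. However, a failing sequence can be cut into $K$ pieces, each only about as rare as an event of probability $\alpha^{1/K}$. The approximation is then needed only at the $K-1$ cuts. The positions of these cuts depend on the unknown law, but a duality argument shows that the decision rule does not need to know them.

The paper is organized as follows. Section 2 gives the testing formalism and the duality argument. Section 3 applies it to inputs with fading memory and constructs an explicit safety margin. Section 4 contains the main results on the optimal sample size, and shows that fitting the input law first can be exponentially less efficient. Section 5 gives examples, and Section 6 concludes.

*Notations.* We set $L=\log(1/\alpha)$ and write $\mathrm{TV}$ for total variation distance. For a finite alphabet $\mathbb A$, a word $u\in\mathbb A^i$ with $0\le i\le d$ is a *prefix*, a word $v\in\mathbb A^{d-i}$ is a *continuation*, and $uv$ is their concatenation. The probability of the prefix is $\mu(u)$, and conditional probabilities given it are $\mu(\cdot\mid u)$. Finally,

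$$g(u):=\mu(\mathcal F\mid u).$$

## 2. Statistical test formalism and a replacement principle

Fix an error probability $\beta\in(0,1/4]$ and a safety factor $G>1$. A law is *unsafe* if $\mu(\mathcal F)\ge\alpha$, and *clearly safe* if $\mu(\mathcal F)\le\alpha/G$.

**Definition 1.** A decision rule, possibly randomized, is *reliable* for a model $\mathcal P$ and a domain $\mathcal F$ if it certifies with probability at most $\beta$ under every unsafe $\mu\in\mathcal P$, and with probability at least $1-\beta$ under every clearly safe $\mu\in\mathcal P$. For a model defined for all lengths, $n^\star(\alpha)$ is the least $n$ such that a reliable rule with $n$ observations exists for every $d$ and every $\mathcal F$.

Suppose in this section that the input space $\mathbb X$ is finite and that all laws in $\mathcal P$ are positive. For two data sets $\mathcal D,\mathcal D'\in\mathbb X^n$, let

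$$\Delta(\mathcal D,\mathcal D'):=\sup_{\mu\in\mathcal P}\left|\log\frac{\mu^{\otimes n}(\mathcal D)}{\mu^{\otimes n}(\mathcal D')}\right| .$$

The next result says that certification is possible whenever a data set containing one planted failure can be replaced by an ordinary data set with nearly the same likelihood function.

**Proposition 1 (Replacement principle).** *Suppose that, for every unsafe $\mu\in\mathcal P$, there is a coupling of*

$$\mathcal D\sim\mu^{\otimes n}\qquad\text{and}\qquad\mathcal D'\sim\mu(\cdot\mid\mathcal F)\otimes\mu^{\otimes(n-1)}$$

*such that $\mathbb P(\Delta(\mathcal D,\mathcal D')>r)\le\delta$. If $\gamma:=1-\delta-e^{2r}/G>0$, there is a reliable rule with $n\lceil2\gamma^{-2}\log(1/\beta)\rceil$ observations.*

**Proof.** We may assume that $\mathcal P$ contains laws of both kinds. Let $Q_1=\sum_iw_i\mu_i^{\otimes n}$ be a finite mixture over unsafe laws, and $Q_0$ a finite mixture over clearly safe laws. Put $\Lambda=Q_0/Q_1$. If $\Delta(\mathcal D,\mathcal D')\le r$, then $\Lambda(\mathcal D')\ge e^{-2r}\Lambda(\mathcal D)$. Using the coupling $(\mathcal D_i,\mathcal D_i')$ for each $\mu_i$, we obtain

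$$\begin{aligned}
\frac\alpha G&\ge Q_0(\boldsymbol X_1\in\mathcal F)=\sum_iw_i\,\mu_i(\mathcal F)\,\mathbb E\Lambda(\mathcal D_i')\\
&\ge\alpha e^{-2r}\Big(\sum_iw_i\,\mathbb E\min\{\Lambda(\mathcal D_i),1\}-\delta\Big)
=\alpha e^{-2r}\big(1-\mathrm{TV}(Q_0,Q_1)-\delta\big).
\end{aligned}$$

Thus $\mathrm{TV}(Q_0,Q_1)\ge\gamma$. As in Kraft [10] and Le Cam [12], the minimax theorem gives

$$\max_{\phi:\mathbb X^n\to[0,1]}\ \inf_{Q_0,Q_1}(Q_0\phi-Q_1\phi)=\inf_{Q_0,Q_1}\mathrm{TV}(Q_0,Q_1)\ge\gamma .$$

Hence there are $\phi$ and $a$ such that the mean of $\phi$ is at most $a$ under every unsafe law, and at least $a+\gamma$ under every clearly safe law. Average $\phi$ over $R$ independent data sets, and certify if the average exceeds $a+\gamma/2$. By Hoeffding's inequality, each error probability is at most $e^{-R\gamma^2/2}$. $\square$

The coupling may use full knowledge of $\mu$, although the resulting rule does not.

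## 3. Application to the case where the input has fading memory

### 3.1. Choice of the nonparametric family

Let $\mathbb X=\mathbb A^d$. For each $i$, fix a known equivalence relation $\sim$ on prefixes of length $i$. The main example is agreement on the last $\ell$ letters.

**Hypothesis 1.** *There are known constants $b>0$, $M\ge1$ and $\varepsilon\ge0$ such that every $\mu\in\mathcal P$ satisfies:*

*(a) $\mu(a\mid u)\ge b$ for every letter $a$ and every prefix $u$ of length less than $d$;*

*(b) every equivalence class has probability at least $1/M$;*

*(c) for all $u\sim u'$ and all continuations $v,v'$,*

$$\left|\log\frac{\mu(uv')\,\mu(u'v)}{\mu(uv)\,\mu(u'v')}\right|\le\varepsilon. \tag{1}$$

Condition (c) gives $\mu(v\mid u')\mu(v'\mid u)\le e^\varepsilon\mu(v\mid u)\mu(v'\mid u')$. Summing over $v'$ yields $\mu(v\mid u')\le e^\varepsilon\mu(v\mid u)$. Let $\bar\mu_u$ be the law of the continuation given that the prefix is equivalent to $u$. By averaging,

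$$e^{-\varepsilon}\mu(\cdot\mid u')\le\bar\mu_u\le e^\varepsilon\mu(\cdot\mid u')\qquad(u'\sim u). \tag{2}$$

Condition (a) bounds the jumps of the martingale $g$:

$$g(ua)\le g(u)/b. \tag{3}$$

### 3.2. A sample size that does not depend on the length

**Theorem 1** (see Appendix A.1 for the proof). *Assume Hypothesis 1. Let $K\ge1$ be an integer and $\eta\in(0,1]$, with $2(K-1)\varepsilon+\eta\le\log G$. For every $d$ and every $\mathcal F$, there is a reliable rule with*

$$n=\left\lceil\frac{16\,e^{3\varepsilon}K^2M}{b\,\eta^2}\,\alpha^{-1/K}\right\rceil\left\lceil\frac{32}{\eta^2}\log\frac1\beta\right\rceil \tag{4}$$

*observations.*

The proof cuts the planted failure where $g$ crosses $K-1$ geometrically spaced levels. These are the ideal levels of multilevel splitting [6, 9]. Each piece is then hidden in another observation, by exchanging continuations at equivalent prefixes.

### 3.3. Construction of an explicit estimator and safety margin

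The rule of Theorem 1 solves a minimax problem. If a logarithmic dependence on $d$ is accepted, the levels can instead be estimated recursively.

Set $\gamma_k=\alpha^{k/K}$, choose an integer $s$, and divide the data into $K$ batches of size $\lceil2Ms\rceil$. For a prefix $u$, let $V_1,\dots,V_s$ be the continuations of the first $s$ observations of batch $k$ whose prefix is equivalent to $u$. Define

$$\widehat g_k(u):=\frac1s\sum_{j=1}^sh_{k-1}(u,V_j),\qquad 1\le k\le K,$$

with $\widehat g_k(u)=0$ if there are too few such observations. Here $h_0(u,v)=\mathbb 1_{\mathcal F}(uv)$. For $k\ge1$, examine the prefixes $w$ of $uv$ by increasing length, starting from $u$. Set $h_k(u,v)=\widehat g_k(w)$ for the first $w$ with $\widehat g_k(w)\ge2\gamma_k$, and $h_k(u,v)=\mathbb 1_{\mathcal F}(uv)$ if there is none. The estimator is $\widehat P_n:=\widehat g_K(\varnothing)$.

**Proposition 2** (see Appendix A.2 for the proof). *Let $\eta\in(0,1/2]$. Assume Hypothesis 1 with $\varepsilon\le\eta/(4K)$, and suppose that*

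$$s\ge\frac{144\,K^3\alpha^{-1/K}}{b\,\eta^2}\log\frac{3s(d+1)}\beta. \tag{5}$$

*Then $|\widehat P_n-p_{\mathrm f}|\le\eta\max(p_{\mathrm f},\alpha)$ with probability at least $1-\beta$.*

**Decision Criterion 1 (Splitting case).** *Certify the system if $\widehat P_n+\eta\alpha<\alpha$.*

Under the assumptions of Proposition 2, this criterion is reliable whenever $1-2\eta>1/G$. It uses at most $(s(d+2))^K$ code calls.

## 4. Optimal number of observations

### 4.1. Finite-valued case

Let $|\mathbb A|\ge2$ and $0<b<1/|\mathbb A|$, and let $\psi:\{0,1,\dots\}\to[0,\infty)$ be nonincreasing. The model $\mathcal P_\psi$ consists of the laws that satisfy Hypothesis 1(a) and, for every $\ell$, satisfy (1) with $\varepsilon=\psi(\ell)$ whenever $u$ and $u'$ share their last $\ell$ letters.

The equality $\psi(\ell)=0$ forces a Markov chain of order $\ell$. The condition $\psi\to0$ is a nonstationary analogue of Walters' condition [18]. Define

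$$\Psi_\alpha:=\min_{\ell\ge0}\left\{\ell\log\frac1b+\frac{2L\,\psi(\ell)}{\log G}\right\}. \tag{6}$$

The first term is the cost of matching $\ell$ letters. The second is the rarity of one piece when the number of cuts is as large as the safety factor allows.

**Theorem 2** (see Appendix A.3 for the proof). *Fix $\mathbb A,b,\psi,G,\beta$ and consider the model $\mathcal P_\psi$. If $\psi\to0$, then, as $\alpha\to0$,*

$$(1-o(1))(\Psi_\alpha+\log L)\le\log n^\star(\alpha)\le(1+o(1))(\Psi_\alpha+2\log L). \tag{7}$$

*If $\psi\not\to0$, there is $c>0$ such that $n^\star(\alpha)\ge\alpha^{-c}$ for all small $\alpha$.*

**Corollary 1.** *For $\mathcal P_\psi$, one has $n^\star(\alpha)=\alpha^{-o(1)}$ if and only if $\psi\to0$. One has $n^\star(\alpha)=L^{O(1)}$ if and only if $\psi(\ell)=O(\rho^\ell)$ for some $\rho<1$.*

**Proof.** If $\psi\to0$, taking $\ell=\lceil\sqrt L\rceil$ in (6) gives $\Psi_\alpha=o(L)$. With Theorem 2, this proves the first statement. Exponential decay gives $\Psi_\alpha=O(\log L)$. Conversely, that bound and monotonicity give $\psi(\lceil C\log L\rceil)\le C(\log L)/L$ for some $C$ and all large $L$, which implies exponential decay. $\square$

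### 4.2. Real-valued case

For $A>0$ and $\rho\in(0,1)$, let $\mathcal P_{A,\rho}$ be the set of densities $e^H$ on $[0,1]^d$ such that $H$ is $C^2$ and

$$|\partial_iH|\le A,\qquad|\partial_i\partial_jH|\le A\rho^{|i-j|}\quad(i\ne j). \tag{8}$$

Failure domains are now arbitrary Borel sets. Known transformations of the inputs can be absorbed into the code.

**Theorem 3** (see Appendix A.4 for the proof). *For $\mathcal P_{A,\rho}$, there are $c,C>0$, depending only on $A,\rho,G,\beta$, such that for all small $\alpha$,*

$$\exp\{c(\log L)^2\}\le n^\star(\alpha)\le\exp\{C(\log L)^2\}.$$

### 4.3. Case where the input law is estimated first

The input approach of [15] builds a law $\widehat\mu_n$ from the data before using the code. No such construction, even a nonparametric one, achieves polylogarithmic sample sizes with a moderate margin once $\psi$ is positive.

**Theorem 4** (see Appendix A.5 for the proof). *Consider $\mathcal P_\psi$ with $\mathbb A=\{0,1\}$ and $\psi$ everywhere positive, and let $\alpha\le1/128$. There is a length $d$, polynomial in $1/\alpha$ when $\psi(\ell)=C\rho^\ell$, with the following property. Let $\widehat\mu_n$ be a probability measure constructed from the data, possibly with randomization, without reference to $\mathcal F$. Suppose that the criterion*

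$$\widehat\mu_n(\mathcal F)+c<\alpha$$

*is reliable for every $\mathcal F$, where $c\in[0,\alpha/2]$ may depend on $\mathcal F$ and on the data. Then $n\ge\alpha^{-1/2}/16$.*

For $\psi(\ell)=C\rho^\ell$, take $K=\lceil L\rceil$ in Proposition 2 and match $O(\log L)$ letters. Decision Criterion 1 then needs only $L^{O(1)}$ observations at this same length, with a margin below $\alpha/2$. Letting the code determine how the observations are recombined therefore gives an exponential saving.

## 5. Applications

**Rates of forgetting.** Minimizing (6) gives the following values.

| Memory bound $\psi(\ell)$ | Sample size $n^\star(\alpha)$ |
|---|---|
| $C\rho^\ell$ | between $L^{1+\theta-o(1)}$ and $L^{2+\theta+o(1)}$, with $\theta=\log b/\log\rho$ |
| $(1+\ell)^{-a}$, $a>0$ | $\exp\{\Theta(L^{1/(1+a)})\}$ |
| $(1+\ell)^{-1}$ | $\exp\{(1+o(1))\sqrt{8L\log(1/b)/\log G}\}$ |

**Hidden Markov inputs.** Consider a hidden chain on any state space, with time-dependent transition densities in $[1/B,B]$ and emission probabilities at least $b$. Two predictive densities of the hidden state are at Hilbert projective distance at most $4\log B$. By Birkhoff's contraction theorem [3], used as in [1], each common observed letter multiplies this distance by at most $\tanh(\log B)$. The final distance bounds (1), so one can take

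$$\psi(\ell)=4\log B\,(\tanh\log B)^\ell .$$

Polylogarithmically many observations therefore suffice, whatever the length and the number of hidden states.

**An approximately correct model.** Suppose that $\mu$ is pointwise within a factor $e^{\pm\zeta}$ of an unknown Markov chain whose initial and transition probabilities are at least $b$. Matching the last letter, Hypothesis 1 holds with $\varepsilon=4\zeta$, with $be^{-2\zeta}$ in place of $b$, and with $M=e^{2\zeta}/b$. For fixed $\zeta>0$, taking $K=1+\lfloor\log G/(16\zeta)\rfloor$ in Theorem 1 gives $n=O(\alpha^{-16\zeta/\log G})$, uniformly in the length.

**Ordinary mixing is not enough.** On $\{-1,0,1\}^d$, let

$$\mu_\pm(\boldsymbol x)=3^{-d}\left(1\pm\tfrac12x_1\cdots x_d\right).$$

Hypothesis 1(a) holds with $b=1/6$. Any $d-1$ coordinates are independent, so the past and the future are independent as soon as one index separates them. For $\mathcal F=\{x_1\cdots x_d=1\}$ and $\alpha=\frac34(2/3)^d$, the two failure probabilities are $\alpha$ and $\alpha/3$, while $\mathrm{TV}(\mu_+,\mu_-)=2\alpha/3$. With $G=3$, a reliable rule needs $n\ge3/(4\alpha)$. It is thus essential that (1) conditions on the intermediate letters.

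## 6. Conclusions and prospect

A known rate of forgetting, together with a lower bound on conditional probabilities, can replace a parametric input model. Theorem 2 identifies the exact leading term of $\log n^\star$ whenever $\psi\to0$ and $\Psi_\alpha\gg\log L$. For exponential forgetting, a gap of $L^{1+o(1)}$ remains between the bounds on $n^\star$.

These are results about the information in the data. The constants are large, the length-free rule is not explicit, and the explicit estimator can require very many code calls. Reducing that cost is a natural next step. Another is to treat random fields in two or three dimensions, where a single cut has a large boundary and (1) no longer holds uniformly in the size of the field.

## A. Proofs

### A.1. Proof of Theorem 1

Fix an unsafe $\mu$, and put $p=\mu(\mathcal F)$ and $\Gamma=p^{-1/K}\le\alpha^{-1/K}$. Let $N+1$ be the first factor in (4). We construct the coupling of Proposition 1 for $N+1$ observations.

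*Step 1: intermediate laws.* For $\boldsymbol x\in\mathbb A^d$, let $U_0=\varnothing$ and $U_K=\boldsymbol x$. For $0<k<K$, let $U_k$ be the shortest prefix of $\boldsymbol x$ with $g(U_k)\ge p\Gamma^k$, or $\boldsymbol x$ itself if there is none. The lengths of these prefixes are nondecreasing stopping times. By (3), and because $g(\boldsymbol x)=1$ on $\mathcal F$,

$$g(U_k)\le p\Gamma^k/b\ \text{ always},\qquad g(U_k)\ge p\Gamma^k\ \text{ on }\mathcal F. \tag{A.1}$$

Define $\nu_k$ by drawing a word from $\mu(\cdot\mid\mathcal F)$, keeping its prefix $U_k$, and completing it with a continuation drawn from $\bar\mu_{U_k}$. Then $\nu_K=\mu(\cdot\mid\mathcal F)$ and $\nu_0=\mu$. If $\boldsymbol x=wv$ with $w=U_k(\boldsymbol x)$, then (2) and (A.1) give

$$\nu_k(\boldsymbol x)=\frac{\mu(w)g(w)}p\,\bar\mu_w(v)\le\frac{e^\varepsilon\Gamma^k}b\,\mu(\boldsymbol x).$$

Under both $\nu_k$ and $\nu_{k-1}$, a possible value $u$ of $U_{k-1}$ has probability $\mu(u)g(u)/p$. When positive, this probability is at least $\mu(u)\Gamma^{k-1}$. Hence the law $\pi_u$ of the continuation under $\nu_k$, given $U_{k-1}=u$, satisfies

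$$\pi_u\le\frac{e^\varepsilon\Gamma}b\,\mu(\cdot\mid u). \tag{A.2}$$

*Step 2: one exchange.* Define a random operation $S_k$ on $(\boldsymbol x_0,\dots,\boldsymbol x_N)$ as follows. Let $u=U_{k-1}(\boldsymbol x_0)$, and let $J$ be the set of $j\ge1$ for which the prefix of $\boldsymbol x_j$ of the same length is equivalent to $u$. If $J$ is nonempty, choose $j\in J$ uniformly and exchange the continuations of $\boldsymbol x_0$ and $\boldsymbol x_j$.

Apply $S_k$ to a sample from $\nu_k\otimes\mu^{\otimes N}$, and compare the result with the target law $\nu_{k-1}\otimes\mu^{\otimes N}$. The prefix $u$, the set $J$, and the observations $j\ge1$ outside $J$ are unchanged, and have the same joint law in both cases. Condition on them, with $J\ne\varnothing$. Write the remaining observations as $uv_0$ and $u_jv_j$ for $j\in J$. The conditional density of the result with respect to the target is

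$$\frac1{|J|}\sum_{j\in J}W_j,\qquad W_j=\frac{\mu(v_0\mid u_j)}{\bar\mu_u(v_0)}\cdot\frac{\pi_u(v_j)}{\mu(v_j\mid u_j)}.$$

Under the target, given $v_0$, the $W_j$ are independent. Each has mean one: sum first over $v_j$, and then over $u_j$ using the definition of $\bar\mu_u$. By (2), (A.2) and $\mu(\cdot\mid u)\le e^\varepsilon\mu(\cdot\mid u_j)$,

$$0\le W_j\le B:=e^{3\varepsilon}\Gamma/b.$$

Thus $\operatorname{Var}W_j\le B$, and the conditional total variation distance is at most

$$\tfrac12\sqrt{B/|J|}\le\sqrt{B/(|J|+1)}.$$

The last bound also covers $J=\varnothing$, since $B\ge1$. Given $u$, the variable $|J|$ is binomial with success probability at least $1/M$, so $\mathbb E[1/(|J|+1)]\le M/(N+1)$. Jensen's inequality gives

$$\mathrm{TV}\big((\nu_k\otimes\mu^{\otimes N})S_k,\ \nu_{k-1}\otimes\mu^{\otimes N}\big)\le\sqrt{\frac{BM}{N+1}}\le\frac\eta{4K}. \tag{A.3}$$

*Step 3: conclusion.* Draw $\mathcal D'\sim\nu_K\otimes\mu^{\otimes N}$ and apply $S_K,\dots,S_1$ in turn. Markov kernels contract total variation. By (A.3), the result can therefore be coupled to equal some $\mathcal D\sim\mu^{\otimes(N+1)}$ with probability at least $1-\eta/4$.

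By (1), each operation changes the log-likelihood of *every* law in $\mathcal P$ by at most $\varepsilon$. The last operation exchanges whole observations and changes no likelihood. Proposition 1 applies with $r=(K-1)\varepsilon$ and $\delta=\eta/4$. Since $\gamma\ge1-\eta/4-e^{-\eta}\ge\eta/4$, this gives (4). $\square$

### A.2. Proof of Proposition 2

Put $\theta=\eta/K$ and $\Gamma=\alpha^{-1/K}$. Call a prefix $w$ *$k$-accurate* if

$$|\widehat g_k(w)-g(w)|\le k\theta\max(g(w),\gamma_k).$$

Let $\delta_k$ be the largest probability that a fixed prefix is not $k$-accurate, with $\delta_0=0$. Since $k\theta\le1/2$, a $k$-accurate prefix satisfies

$$\widehat g_k(w)\ge2\gamma_k\ \Rightarrow\ g(w)\ge\gamma_k,\qquad g(w)\ge4\gamma_k\ \Rightarrow\ \widehat g_k(w)\ge2\gamma_k. \tag{A.4}$$

Fix $u$ and $0\le k<K$, and put $a=\max(g(u),\gamma_{k+1})$. Extend batch $k+1$ to an infinite independent sample, so that $V_1,\dots,V_s$ are independent with law $\bar\mu_u$. By Chernoff's bound, they all come from the actual batch except with probability at most $e^{-s/4}$.

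Condition on batches $1,\dots,k$. For $k\ge1$, let $Y(v)=g(w)$, where $w$ is the first prefix of $uv$, starting from $u$, at which $\widehat g_k\ge2\gamma_k$ or $g\ge4\gamma_k$. If there is none, or if $k=0$, let $Y(v)=\mathbb 1_{\mathcal F}(uv)$. By (3), $0\le Y\le4\Gamma a/b$.

By optional stopping, $Y$ has mean $g(u)$ under $\mu(\cdot\mid u)$. By (2), its mean under $\bar\mu_u$ differs from $g(u)$ by at most $(e^\varepsilon-1)a\le\theta a/3$. With $\bar Y=s^{-1}\sum_jY(V_j)$, Bernstein's inequality gives

$$\mathbb P\big(|\bar Y-g(u)|>2\theta a/3\big)\le2e^{-z},\qquad z:=\frac{s\theta^2b}{144\Gamma}.$$

The words $uV_j$ are independent of batches $1,\dots,k$. For $k\ge1$, all their prefixes are therefore $k$-accurate except with unconditional probability at most $s(d+1)\delta_k$. In that case, (A.4) shows that $h_k$ and $Y$ stop at the same prefix, and that $|h_k(u,V_j)-Y(V_j)|\le k\theta Y(V_j)$. For $k=0$, they are equal. Outside the exceptional events,

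$$|\widehat g_{k+1}(u)-g(u)|\le k\theta a+(1+k\theta)\tfrac23\theta a\le(k+1)\theta a .$$

Thus $\delta_{k+1}\le s(d+1)\delta_k+3e^{-z}$. By (5), $\delta_K\le3K(s(d+1))^{K-1}e^{-z}\le\beta$. Taking $u=\varnothing$ proves the claim. $\square$

### A.3. Proof of Theorem 2

*Upper bound.* Fix a small $\delta>0$, and let $\ell$ attain the minimum in (6). Declare prefixes equivalent if they share their last $\ell$ letters, or are equal when they are shorter than $\ell$. Hypothesis 1 holds with $M=b^{-\ell}$ and $\varepsilon=\psi(\ell)\le\psi(0)$. Apply Theorem 1 with $\eta=\delta\log G$ and

$$K=\min\left\{\lceil L\rceil,\ 1+\left\lfloor\frac{(1-\delta)\log G}{2\psi(\ell)}\right\rfloor\right\},$$

where the second entry is infinite if $\psi(\ell)=0$. Since $L/K\le1+2L\psi(\ell)/((1-\delta)\log G)$, we get

$$\log n^\star\le\frac{\Psi_\alpha}{1-\delta}+2\log L+O_\delta(1).$$

As $\delta$ is arbitrary, this is the upper bound in (7).

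For the lower bounds we use the following lemma.

**Lemma A.1.** *Let $T$ be bounded and centered under a law $\mu_0$, and let $\mu_\pm\propto e^{\pm T}\mu_0$. Suppose that, for some $\delta,v>0$,*

$$\log\mathbb E_0e^{\pm T}\le v\le\tfrac\delta2\log G,$$

*and that $T=\frac12(1+\delta)\log G$ on a set $E$ with $\mu_0(E)\ge\alpha$. If the model contains $\mu_\pm$ followed by any number of independent uniform inputs, then $n^\star\ge1/(7v)$.*

**Proof.** Both normalizing constants lie in $[1,e^v]$. Hence $\mu_+(E)\ge\alpha$ and $\mu_-(E)/\mu_+(E)\le G^{-1-\delta/2}$. Choose an event $E'$ on additional uniform inputs so that $\mathcal F=E\times E'$ has probability in $[\alpha,G^{\delta/2}\alpha]$ under the first law. That law is unsafe, and the second is clearly safe.

Their Hellinger affinity is at least $e^{-v}$, so their $n$-sample total variation distance is at most $\sqrt{1-e^{-2nv}}$. Reliability requires this distance to be at least $1/2$, which gives $n\ge\log(4/3)/(2v)\ge1/(7v)$. $\square$

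*Lower bound.* Fix $\delta>0$ so small that $b':=b^{1/(1+2\delta)}\le1/|\mathbb A|$, and put $R=\lfloor L/\log(1/b')\rfloor$. Under $\mu_0$, take $R$ independent letters. A distinguished letter, written $1$, has probability $b'$, and the others share the remaining mass equally.

For an integer $0\le r\le R/2$, let $S$ count the windows of $r+1$ consecutive ones. Put

$$\pi=(b')^{r+1},\qquad t=\frac{(1+\delta)\log G}{2(R-r)(1-\pi)}=O(1/L),\qquad T=t(S-\mathbb E_0S).$$

Let $E$ consist of the all-one word. Then $\mu_0(E)\ge\alpha$, and $T$ has the required value on $E$. Suppose that

$$(r+1)t\le\min\{1,\log(b'/b)\},\qquad t(r-\ell)\le\psi(\ell)\quad(0\le\ell<r). \tag{A.5}$$

Changing one letter changes $T$ by at most $(r+1)t$, so all conditional probabilities under $\mu_\pm$ are at least $b'e^{-(r+1)t}\ge b$. If two prefixes share their last $\ell$ letters, a window contributes to (1) only if it extends beyond these letters on both sides. There are at most $(r-\ell)_+$ such windows. Each contributes at most $t$, because its indicator is the product of an indicator of the prefix and an indicator of the continuation. Thus $\mu_\pm\in\mathcal P_\psi$, also after appending independent uniform letters.

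Split the windows into $r+1$ families of disjoint windows. Hölder's inequality, together with $e^x\le1+x+x^2$ for $|x|\le1$, gives

$$\log\mathbb E_0e^{\pm T}\le v:=R(r+1)\pi t^2=O\big((r+1)\pi/L\big).$$

This tends to zero. Under (A.5), Lemma A.1 therefore yields

$$\log n^\star\ge\log L+(r+1)\log(1/b')-\log(r+1)-O_\delta(1). \tag{A.6}$$

The choice $r=0$ is admissible for all large $L$.

If $\psi\to0$, then $\Psi_\alpha=o(L)$. Take $r=\lfloor\Psi_\alpha/\log(1/b)\rfloor$, so that the first condition in (A.5) holds for large $L$. By (6),

$$\psi(\ell)\ge\frac{\log(1/b)\log G}{2L}\,(r-\ell).$$

Since $R-r\sim(1+2\delta)L/\log(1/b)$, we have $t\le\log(1/b)\log G/(2L)$ whenever $L$ is large and $r$ exceeds a constant $r_\delta$. The second condition in (A.5) then holds. If $r\le r_\delta$, then $\Psi_\alpha=O_\delta(1)$ and we use $r=0$ instead. In both cases, (A.6) gives

$$\log n^\star\ge\log L+\frac{\Psi_\alpha}{1+2\delta}-\log(1+\Psi_\alpha)-O_\delta(1).$$

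As $\delta$ is arbitrary, this proves (7).

If $\inf\psi>0$, take $r=\lfloor c_0L\rfloor$. Both conditions in (A.5) hold for a small constant $c_0>0$, and (A.6) gives $n^\star\ge\alpha^{-c}$. $\square$

### A.4. Proof of Theorem 3

*Upper bound.* Fix $d$, $\mathcal F$ and an integer $\ell\ge1$. All densities in the model are at most $e^{Ad}$. For any $\xi>0$, there are therefore $s\ge\ell$ and a union $\mathcal F'$ of dyadic cubes of side $2^{-s}$ such that $\sup_\mu\mu(\mathcal F\triangle\mathcal F')\le\xi\alpha$. Choose $\xi\le1/2$ with $(1-\xi)/(G^{-1}+\xi)\ge\sqrt G$. It suffices to treat $\mathcal F'$ with risk $(1-\xi)\alpha$ and safety factor $\sqrt G$.

Encode $\boldsymbol x$ by listing the first $s$ binary digits of $x_1$, then those of $x_2$, and so on. Consider a cut whose next digit belongs to coordinate $c$. Declare two prefixes equivalent if they agree on those of the first $\ell$ digits of coordinates $c-\ell,\dots,c$ that they contain. All full-length words are declared equivalent.

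By (8), the conditional density of a coordinate, given any information on the others, varies by a factor of at most $e^A$. Hence Hypothesis 1(a) and (b) hold with

$$b=e^{-A}/2,\qquad M=(e^A2^\ell)^{\ell+1}.$$

For (c), take $\boldsymbol x,\boldsymbol x'$ with equivalent prefixes. Exchanging their coordinates $c,\dots,d$ changes $H(\boldsymbol x)+H(\boldsymbol x')$ by at most

$$\sum_{i<c\le j}A\rho^{j-i}|x_i-x_i'|\le\frac{A(2^{-\ell}+\rho^\ell)}{(1-\rho)^2}.$$

Now exchange instead all coordinates after $c$, together with all digits of coordinate $c$ after the cut. Each resulting point differs from its counterpart above only in coordinate $c$, and by at most $2^{-\ell}$. This adds at most $2A2^{-\ell}$ to the bound. The latter exchange preserves Lebesgue measure and maps the pair of cubes $(uv,u'v')$ onto $(uv',u'v)$. Integrating proves (1) with

$$\varepsilon=\frac{3A(2^{-\ell}+\rho^\ell)}{(1-\rho)^2}.$$

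Apply Theorem 1 with $K=\lceil L\rceil$, $\eta=\min(1,\frac14\log G)$, and $\ell=\lceil C_0\log L\rceil$ for a large constant $C_0$. The resulting sample size is $\exp\{O((\log L)^2)\}$, independently of $d$ and $s$.

*Lower bound.* Put

$$w=L^{-1/8},\qquad\ell=\left\lfloor\frac{\log L}{4\log(1/\rho)}\right\rfloor,\qquad m=\left\lfloor\frac L{\ell\log(1/w)}\right\rfloor .$$

Let $\mu_0$ be uniform on $m$ blocks of $\ell$ coordinates. Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to one on $[0,1]$ and to zero on $[2,\infty)$. Let $h(z)=\prod_{i\le\ell}\chi(z_i/w)$, and let $S$ be the sum of $h$ over the blocks. Set

$$T=t(S-\mathbb E_0S),\qquad t=\frac{\log G}{m(1-\mathbb E_0h)}=O\big((\log L)^2/L\big).$$

The first and mixed derivatives of $T$ are $O(t/w^2)=o(L^{-1/4})$, whereas $\rho^\ell\ge L^{-1/4}$. Mixed derivatives across blocks vanish. Thus $\mu_\pm$ satisfy (8) for large $L$.

On $E=[0,w]^{m\ell}$, we have $T=\log G$, and $\mu_0(E)\ge\alpha$. By independence,

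$$\log\mathbb E_0e^{\pm T}\le mt^2(2w)^\ell\le(2w)^\ell$$

for large $L$. Lemma A.1 with $\delta=1$ gives $n^\star\ge(2w)^{-\ell}/7\ge\exp\{c(\log L)^2\}$. $\square$

### A.5. Proof of Theorem 4

We use Paninski's paired perturbations [14]. The conflict between new and repeated values is related to the lower bounds for sample amplification in [2].

Choose $W=2^\ell$ with $1/(4\alpha)<W\le1/(2\alpha)$. Let $t\in(0,1/2]$ be the largest number such that $(1-t)/2\ge b$ and $2\log\frac{1+t}{1-t}\le\psi(\ell)$. Take $d=m\ell$, where

$$m=\left\lceil2\,(256/t)^2\log(G/\alpha)\right\rceil .$$

This length is polynomial in $1/\alpha$ when $\psi(\ell)=C\rho^\ell$.

Under $\mu_\xi$, the $m$ blocks $x^{(j)}$ of length $\ell$ are independent, and block $j$ equals $w$ with probability $(1+t\xi_j(w))/W$. Here $\xi_j(w)=\pm1$ and $\xi_j(\bar w)=-\xi_j(w)$, where $\bar w$ is $w$ with its last letter reversed. Only the block containing the cut contributes to (1), so every $\mu_\xi$ belongs to $\mathcal P_\psi$.

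Draw the free signs independently and uniformly, then draw the data from $\mu_\xi$, and then draw $\boldsymbol Y$ from $\widehat\mu_n$. Let $N_j(w)$ count the observations whose $j$th block is $w$. Let $Z$ be the fraction of indices $j$ with $N_j(Y^{(j)})=0$. Suppose, for a contradiction, that $n^2<W/64$.

*Many blocks must be new.* Define

$$S(\boldsymbol x)=\frac1m\sum_j\xi_j(x^{(j)}),\qquad\mathcal F_\xi=\{S<t(1-1/256)\}.$$

The mean of $S$ under $\mu_\xi$ is $t$, so Hoeffding's inequality gives $\mu_\xi(\mathcal F_\xi)\le\alpha/G$. By reliability, the event $\mathcal B=\{\widehat\mu_n(\mathcal F_\xi)<\alpha\}$ has probability at least $3/4$.

Each domain $\{x^{(j)}=w\}$ has probability at least $1/(2W)\ge\alpha$. By reliability, it has $\widehat\mu_n$-measure at least $\alpha/2$ with probability at least $3/4$. Also $\mathbb P(N_j(w)=0)\ge1-3n/(2W)\ge3/4$. These two events and $\mathcal B$ hold together with probability at least $1/4$. Summing over $w$ and averaging over $j$,

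$$\mathbb E[Z\,\mathbb 1_{\mathcal B}]\ge\frac{W\alpha}8>\frac1{32}. \tag{A.7}$$

*Few blocks can be new.* Given the data and $\boldsymbol Y$, the signs of different blocks are independent, and the conditional mean of $\xi_j(w)$ is

$$\tanh\big((N_j(w)-N_j(\bar w))\operatorname{artanh}t\big)\le tN_j(w).$$

Let $\bar S$ be the corresponding conditional mean of $S(\boldsymbol Y)$, so that $\mathbb E|S(\boldsymbol Y)-\bar S|\le m^{-1/2}\le t/256$. Put

$$Q=\frac1m\sum_{j,w}\binom{N_j(w)}2,\qquad\text{so that}\qquad\mathbb EQ=\binom n2\frac{1+t^2}W<\frac1{64}.$$

The inequality $N\le\mathbb 1_{\{N\ge1\}}+\binom N2$ gives $\bar S\le t(1-Z+Q)$. Consequently, when $\boldsymbol Y\notin\mathcal F_\xi$,

$$Z\le\frac1{256}+Q+\frac{|S(\boldsymbol Y)-\bar S|}t .$$

Since $\mathbb P(\mathcal B,\ \boldsymbol Y\in\mathcal F_\xi)\le\alpha\le1/128$, we obtain

$$\mathbb E[Z\,\mathbb 1_{\mathcal B}]<\frac1{128}+\frac1{256}+\frac1{64}+\frac1{256}=\frac1{32},$$

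which contradicts (A.7). Therefore $n\ge\sqrt W/8>\alpha^{-1/2}/16$. $\square$
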